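# Stable Zero Duality Gap in Abstract Convexity: Invariant Multipliers Are Affine or Separable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In abstract convexity, a space $\mathcal L$ of functions takes over the role of the linear multipliers. Zero duality gap and the $\varepsilon$-subdifferential sum rule are then governed by the formula $(f+g)^*=f^*\Box g^*$. We ask which spaces $\mathcal L$ can support this formula.

Let $\mathcal L$ be a closed vector space of continuous functions on $\mathbb R^n$ that contains the affine functions and is invariant under translations and dilations. Suppose that the formula holds for all $C^2$-small, compactly supported perturbations $f,g$ of one positive definite quadratic form. We prove that, in suitable linear coordinates $(y,z)$, the space $\mathcal L$ consists either of all continuous functions affine in $y$, or of all continuous functions separable in $y$. Under a coercivity qualification we obtain an exact characterization. Consequently, partial convexity and partial submodularity are the only sources of zero duality gap among closed invariant convex cones of objectives that contain a $C^2$-ball and a coercive function, when the multipliers form the lineality space of the cone.

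Without invariance, local duality forces the same dichotomy on the principal part of a system of second order differential inequalities, under a Slater-type assumption. Lower order terms give further examples: a weighted form of submodularity in the plane has zero duality gap on all rectangles exactly when the weight is submodular.

**Contents**

1. Introduction
2. Preliminaries on Abstract Duality
3. The Insertion Property
4. Characterizations of Zero Duality Gap
5. Example

## 1 Introduction

Abstract convexity seeks to carry convex duality over to nonconvex problems by changing the family of linear functions [17]. Conjugates and subdifferentials make sense for any family $\mathcal L$. The calculus is more delicate, and its central formula is

$$(f+g)^*=f^*\Box g^*. \tag{1}$$

Jeyakumar, Rubinov and Wu [11] derived (1) from additivity of support sets; see also [6]. Bui, Burachik, Kruger and Yost [4, Theorem 16], extending [3], proved that (1) is equivalent to an inclusion between $\varepsilon$-subdifferentials. These are criteria for given $f$, $g$ and $\mathcal L$. They leave open how to choose $\mathcal L$ so that the criteria are met by a substantial set of problems.

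Two successful choices are classical. Affine multipliers close the duality gap for convex functions. Separable multipliers close it for submodular functions, by Frank's sandwich theorem [8]; see Lovász [14] for the analogy with convexity and Bach [2] for continuous domains. Other candidates include polynomials of bounded degree, harmonic functions, null Lagrangians, and solutions of the wave equation.

We show that, among closed spaces on $\mathbb R^n$ that contain the affine functions and are invariant under translations and dilations, the two classical choices and their versions with parameters are the only ones for which (1) is stable (Theorem 17). Stability is a weak requirement. It concerns only a small $C^2$-neighbourhood of a single positive definite quadratic form, and only multipliers $l$ for which $f+g-l$ is supercoercive. No order or preferred basis is assumed, so the lattice structure behind submodularity is produced by duality itself.

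Theorem 19 is the corresponding statement for invariant cones of objectives containing a $C^2$-ball and a coercive function. Theorem 21 gives a necessary condition for differential inequalities with variable coefficients. Theorem 22 exhibits an infinite dimensional family of nonconvex duality theories in the plane.

The closest classifications known to us are discrete. Kolmogorov, Thapper and Živný [12] determine the finite-domain languages for which one fixed linear relaxation is exact. Danilov and Koshevoy [5] relate theories of discrete convexity to unimodular systems. Here the space of multipliers is the unknown. Spaces of functions with Hessians in the lineality space of a cone were studied by Harvey and Lawson [9] for the Dirichlet problem. Their cones contain all positive semidefinite matrices, which we do not assume.

The paper is organized as follows. Section 2 fixes the setting and records duality for the two classical spaces. Section 3 contains the main argument, which classifies the constant coefficient second order systems whose solutions can be inserted between certain barriers. Section 4 deduces the duality theorems, and Section 5 treats the planar example.

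## 2 Preliminaries on Abstract Duality

The space $C(\mathbb R^n)$ carries the topology of locally uniform convergence. For $\varphi\in C^2(\mathbb R^n)$, put $|\varphi|_2:=\sup_x\|\nabla^2\varphi(x)\|$, using the operator norm. A function is *coercive* if $f(x)\to+\infty$, and *supercoercive* if $f(x)/|x|\to+\infty$, as $|x|\to\infty$. It is *submodular* if $f(x\wedge x')+f(x\vee x')\le f(x)+f(x')$, where minimum and maximum are taken coordinatewise.

A locally uniformly bounded sequence of measurable functions has a subsequence converging weak$^*$ in $L^\infty$ of every ball. We call the limit a *weak limit*.

### 2.1 Invariant Spaces

Let $\mathcal L$ be a vector space of real functions on a set $X$, containing the constants. As in [4], put

$$f^*(l):=\sup_X(l-f),\qquad (f^*\Box g^*)(l):=\inf_{l_1+l_2=l}\{f^*(l_1)+g^*(l_2)\},$$

where $l,l_1,l_2\in\mathcal L$. Real functions $f_1,\dots,f_m$ have *zero duality gap* if

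$$\inf_X\sum_i f_i=\sup\Big\{\sum_i\inf_X(f_i-l_i):\ l_i\in\mathcal L,\ \sum_i l_i=0\Big\}. \tag{2}$$

The inequality $\ge$ always holds. Formula (1) holds at $l$ exactly when $f-l/2$ and $g-l/2$ have zero duality gap.

Suppose that $w\ge0$ and that the pair $w+\varphi,\ w-\varphi$ has zero duality gap. Adding a constant to an almost optimal multiplier, we find for every $\delta>0$ an $l\in\mathcal L$ with

$$|l-\varphi|\le w+\delta. \tag{3}$$

**Definition 1.** A subset of $C(\mathbb R^n)$ is *invariant* if it is preserved by $f\mapsto f(a+t\,\cdot)$ for all $a\in\mathbb R^n$ and $t>0$. An *invariant space* is a closed invariant vector subspace containing the affine functions.

**Definition 2.** Let $(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$ be linear coordinates.

(i) For $0\le k\le n$, the space $\mathcal L_{\rm aff}$ consists of all continuous functions that are affine in $y$.

(ii) For $2\le k\le n$, the space $\mathcal L_{\rm sep}$ consists of all sums $\sum_{i=1}^k l_i(y_i,z)$ with continuous $l_i$.

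For a symmetric matrix $A$, we write $A[x]:=x\cdot Ax$.

**Definition 3.** Let $Q$ be positive definite. Duality for $\mathcal L$ is *stable at* $Q$ if there is $\varepsilon>0$ with the following property. Whenever $f=Q[\cdot]+\varphi$ and $g=Q[\cdot]+\psi$, with $\varphi,\psi\in C_c^2(\mathbb R^n)$ and $|\varphi|_2,|\psi|_2\le\varepsilon$, formula (1) holds at every $l\in\mathcal L$ for which $f+g-l$ is supercoercive.

### 2.2 Duality for the Two Classical Spaces

The results of this subsection are essentially known; compare [2, 8, 13]. We include proofs to cover unbounded domains and parameters.

**Lemma 4.** Let $f_1,\dots,f_m$ be continuous submodular functions on a compact box, or continuous coercive submodular functions on $\mathbb R^k$. Then (2) holds for the space of bounded continuous separable functions.

**Proof.** Let $d$ be the right-hand side of (2). Consider $\sum_i\int(f_i-l_i)\,d\mu_i$, where $\sum_i l_i=0$ and the $\mu_i$ are probability measures with $\int f_i\,d\mu_i<\infty$. This expression is affine in $(l_i)$. In $(\mu_i)$ it is affine, with weakly compact sublevel sets by Prokhorov's theorem. Under these conditions the lopsided minimax theorem [1, Theorem 6.2.7] gives $\sup_l\inf_\mu=\min_\mu\sup_l$.

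Hence there are $\mu_i$ with $\sum_i\int(f_i-l_i)\,d\mu_i\le d$ for all admissible $(l_i)$. These measures must have the same one-dimensional marginals, and $\sum_i\int f_i\,d\mu_i\le d$.

Let $\rho$ be the comonotone coupling of the marginals. We claim that $\int f_i\,d\rho\le\int f_i\,d\mu_i$. By the law of large numbers, choose empirical measures converging weakly to $\mu_i$ along which the integrals of $f_i$ converge to $\int f_i\,d\mu_i$. Repeatedly replacing two sample points by their meet and join sorts every coordinate and does not increase the integral. The sorted measures converge weakly to $\rho$, since their quantile functions converge almost everywhere. Lower semicontinuity proves the claim. Thus $\inf\sum_i f_i\le\int\sum_i f_i\,d\rho\le d$. $\square$

**Proposition 5.** Let $f_1,\dots,f_m\in C(\mathbb R^n)$ be supercoercive. If all are convex in $y$, then (2) holds for $\mathcal L_{\rm aff}$. If all are submodular in $y$, then (2) holds for $\mathcal L_{\rm sep}$.

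**Proof.** Normalize $\inf\sum_i f_i=0$, and fix $\delta>0$. For each $z_0$ there are functions $l_i(y)$ with $\sum_i l_i=0$ and $l_i\le f_i(\cdot,z_0)+\delta$. They can be taken affine in the first case, by Fenchel duality for finite convex functions [16, Theorem 16.4]. In the second case they can be taken bounded, continuous and separable, by Lemma 4.

By supercoercivity and continuity, $l_i\le f_i(\cdot,z)+2\delta$ for all $z$ near $z_0$. A locally finite partition of unity in $z$ now gives global multipliers with sum zero and $l_i\le f_i+2\delta$. Let $\delta\downarrow0$. $\square$

## 3 The Insertion Property

Let $\mathbb S^n$ be the space of symmetric matrices, with $\langle A,B\rangle:=\operatorname{tr}AB$. Put $u\odot v:=\frac12(uv^T+vu^T)$ and $B(\partial):=\sum b_{jk}\partial_j\partial_k$. For a subspace $V\subset\mathbb R^n$, let $\mathbb S(V)$ be the space of symmetric matrices with range in $V$. We identify these with the quadratic forms on $V$.

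Throughout this section, $E$ is a subspace of $\mathbb S^n$ and $W:=E^\perp$. A *solution* is an $h\in L^\infty_{\rm loc}(\mathbb R^n)$ with $B(\partial)h=0$, in distributions, for all $B\in W$. A vector $\chi\in\mathbb R^n$ is *characteristic* if $B[\chi]=0$ for all $B\in W$.

### 3.1 Barriers

**Definition 6.** Let $A\in\mathbb S^n$. An *$A$-barrier* is a function $w\ge0$ with $w(0)=0$ of the form

$$w(x)=A'[x]+\sum_{j}\theta_j(\chi_j\cdot x).$$

Here $A'\in A+E$, the sum is finite, the $\chi_j$ are characteristic, and the $\theta_j$ are smooth with bounded second derivatives.

The pair $(E,A)$ has the *insertion property* if there is $\kappa>0$ such that, for every $A$-barrier $w$ and every $\varphi\in C^2(\mathbb R^n)$ with $|\varphi|_2\le1$, some solution $h$ satisfies

$$|h-\varphi|\le\kappa w\quad\text{a.e.} \tag{4}$$

If this is required only for barriers of the form $w=A'[\cdot]$, we speak of the *quadratic insertion property*.

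**Remark 7.** It suffices to verify (4) for compactly supported $\varphi$ that vanish to first order at $0$. Indeed, affine functions are solutions, so the affine Taylor part of $\varphi$ can be subtracted. Multiplication by a cutoff $\theta(x/R)$ then increases $|\varphi|_2$ by a factor independent of $R$. A weak limit as $R\to\infty$ gives (4) with a larger $\kappa$.

The next lemma uses Gaussian interpolation, as in Slepian's inequality [18].

**Lemma 8.** Let $(E,A)$ have the quadratic insertion property, and let $A'\in A+E$ be positive semidefinite. If $B\in W$ is nonnegative on $(\ker A')^\perp$, then

$$\|B\|\le2\kappa\langle A,B\rangle. \tag{5}$$

In particular, if the form $B\in W$ vanishes on $(\ker A')^\perp$, then $B=0$.

**Proof.** Let $\Pi$ be the orthogonal projection onto $\ker A'$. Given $\delta>0$, choose $M>0$ so large that, with $\Sigma:=\delta I+M\Pi$, the matrix $\Sigma+B$ is positive definite. For $0\le t\le1$, let $G_t$ be the centred Gaussian density with covariance $\Sigma+tB$.

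Apply (4) with $w=A'[\cdot]$ and $\varphi=\frac12\Phi[\cdot]$, where $\|\Phi\|\le1$. The solution $h$ has at most quadratic growth. Since $\partial_tG_t=\frac12B(\partial)G_t$, the integral $\int hG_t$ is constant. Hence

$$\tfrac12\langle\Phi,B\rangle=\int\varphi\,(G_1-G_0)\le\kappa\langle A',2\Sigma+B\rangle=\kappa\big(2\delta\operatorname{tr}A'+\langle A,B\rangle\big).$$

Let $\delta\downarrow0$ and maximize over $\Phi$ to get (5). If $B$ vanishes on $(\ker A')^\perp$, then $\langle A,B\rangle=\langle A',B\rangle=0$. $\square$

### 3.2 Characteristic Vectors

Assume that $Q$ is positive definite and that $(E,Q)$ has the quadratic insertion property. Choose a positive semidefinite $A_0\in Q+E$ of minimal rank $c$. Put

$$S:=\ker A_0,\qquad N:=S^\perp,\qquad r:=n-c.$$

Restriction of forms from $W$ to $N$ is injective by Lemma 8. It is also onto $\mathbb S(N)$. Otherwise there would be a nonzero $H\in E\cap\mathbb S(N)$, and some $A_0+tH$ would be positive semidefinite of smaller rank.

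Use orthonormal coordinates $x=(x',x'')\in S\times N$, and write $(\xi,\eta)\in S\times N$ for frequencies. The space $W$ then has a basis

$$B_{jk}[\xi,\eta]=\eta_j\eta_k-\sum_{m}\ell_{jk}^m(\xi)\eta_m-q_{jk}(\xi),\qquad1\le j\le k\le c, \tag{6}$$

with $\ell^m_{jk}$ linear and $q_{jk}$ quadratic. Extend the notation symmetrically in $j,k$. Define matrices $M_j(\xi)$, acting on $v=(v_0,\dots,v_c)$, by

$$(M_jv)_0=v_j,\qquad(M_jv)_k=q_{jk}(\xi)v_0+\sum_m\ell^m_{jk}(\xi)v_m\quad(k\ge1).$$

Every common eigenvector has $v_0\ne0$. Moreover, $(1,\eta)$ is a common eigenvector exactly when $(\xi,\eta)$ is a common zero of (6), and its eigenvalues are then the $\eta_j$. This holds over $\mathbb C$ as well.

**Lemma 9.** For real $\xi$, the matrices $M_j(\xi)$ commute, and every common zero $\eta\in\mathbb C^c$ of the polynomials $B_{jk}[\xi,\cdot]$ is real.

**Proof.** Write $D_j:=-i\,\partial/\partial x''_j$. Given $v\in\mathbb C^{c+1}$, choose a complex valued $\psi\in C_c^\infty(N)$ with $(\psi,D_1\psi,\dots,D_c\psi)(0)=v$. Apply (4) to suitable multiples of the real and imaginary parts of $\varphi:=e^{i\xi\cdot x'}\psi(x'')$. We obtain a complex solution $h$ with $|h-\varphi|\le C|x''|^2$.

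Average $e^{-i\xi\cdot a}h(x'+a,x'')$ over $a$ in expanding cubes of $S$, and take a weak limit. Since $h$ is bounded on slabs $|x''|\le R$, the limit is a solution of the form $e^{i\xi\cdot x'}u(x'')$, with $|u-\psi|\le C|x''|^2$.

By (6), the vector $U:=(u,D_1u,\dots,D_cu)$ satisfies $D_jU=M_jU$. Thus $U$ is smooth by elliptic regularity, it is determined by $U(0)$, and $U(0)=v$. Equality of mixed derivatives gives $M_jM_kv=M_kM_jv$.

Finally, if $\eta$ is a common zero, the choice $v=(1,\eta)$ gives $u=e^{i\eta\cdot x''}$. Quadratic growth forces $\eta$ to be real. $\square$

**Remark 10.** Suppose that the solutions in (4) can be chosen in a translation invariant vector space $\mathcal M$ closed under weak limits. The proof shows that $\mathcal M$ contains the real and imaginary parts of every solution of the form $e^{i\xi\cdot x'}u(x'')$.

Commuting multiplication matrices are a standard tool for polynomial systems [15]. The systems reached here are related to the small schemes of [7], but we need no classification of those. The uniformity of (5) gives a sharp restriction directly.

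**Lemma 11.** Let $c\ge1$ and $\xi\in S\setminus\{0\}$. One of the following holds.

(a) There are exactly $c+1$ characteristic vectors of the form $(\xi,\eta)$, and they form a basis of $Z:=\mathbb R\xi\oplus N$.

(b) There is $\eta^*\in N$ such that $B_{jk}[\xi,\eta]=(\eta_j-\eta_j^*)(\eta_k-\eta_k^*)$ for all $j,k,\eta$.

**Proof.** We may take $|\xi|=1$. Let $\mathcal A$ be the quotient of $\mathbb R[\eta]$ by the ideal generated by the $B_{jk}[\xi,\cdot]$. It is spanned by $1,\eta_1,\dots,\eta_c$. The map sending a polynomial $p$ to row $0$ of $p(M_1,\dots,M_c)$ annihilates the ideal and sends these elements to the standard basis. So they form a basis of $\mathcal A$.

By Lemma 9, every residue field of $\mathcal A$ is $\mathbb R$. If $\mathcal A$ has no nonzero nilpotents, then $\mathcal A\cong\mathbb R^{c+1}$, which gives (a).

Otherwise, a minimal nonzero ideal in the nilradical is spanned by a nilpotent $a$. It satisfies $ba=\chi(b)a$ for all $b$, where $\chi$ is a character. Identify $Z$ with $\mathcal A$ by sending $\xi$ to $1$ and the coordinate vectors of $N$ to the $\eta_j$. Then $\chi$ is represented by a characteristic vector $(\xi,\eta^*)$.

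Let $W_Z\subset\mathbb S(Z)$ be the space of restrictions of $W$ to $Z$. It is isomorphic to $W$. By (6) and a dimension count, it is the kernel of the multiplication map $\mathbb S(Z)\to\mathcal A$, $u\odot v\mapsto uv$.

Let $g_t:Z\to Z$ be multiplication by the unit $1+ta$. The description of $W_Z$ as a kernel shows that $B\mapsto g_tBg_t^T$ maps $W_Z$ onto itself. Since $g_t=I+ta\chi^T$ and $B[\chi]=0$, we have

$$g_tBg_t^T=B+2t\,a\odot B\chi\qquad(B\in W_Z). \tag{7}$$

Put $N_t:=(g_t^T)^{-1}N$. Restriction $W\to\mathbb S(N_t)$ is bijective for every real $t$. Hence there is a unique $A_t\in(Q+E)\cap\mathbb S(N_t)$, and it depends continuously on $t$. The set of $t$ for which $A_t$ is positive semidefinite contains $0$ and is closed. It is also open, because minimality of $c$ makes such an $A_t$ positive definite on $N_t$. So it is all of $\mathbb R$.

Take $B\in W_Z$ nonnegative on $N$. The form (7) is nonnegative on $N_t$. Write its lift to $W$ as $\tilde B+t\tilde B'$. Applying (5) at $t$ and $-t$ and adding gives

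$$|t|\,\|\tilde B'\|\le2\kappa\langle Q,\tilde B\rangle\qquad(t\in\mathbb R).$$

Thus $\tilde B'=0$, and so $B\chi=0$. Such forms $B$ span $W_Z$. Therefore every $B_{jk}[\xi,\cdot]$ vanishes together with its gradient at $\eta^*$, which is (b). $\square$

### 3.3 Barriers with Two Contacts

We next exclude curved characteristic sets, such as that of the wave equation in two or more space dimensions.

We use the following case of the theorem on propagation of singularities [10, Theorem 26.1.1]. Let $P=B(\partial)+\lambda(x)$, with $B$ real and $\lambda$ smooth, and let $B[\eta]=0$. If $Pu=0$ on an open convex set, then along any segment of that set parallel to $B\eta$, either all the points $(x,\eta)$ belong to the wave front set $\operatorname{WF}(u)$, or none does.

**Lemma 12.** Let $P$ and $\eta$ be as above, on an open convex set $\Omega$, and let $\nu\cdot B\eta\ne0$. Let $p,q\in\Omega$ be distinct, with $q-p$ parallel to $B\eta$. Suppose that $\varphi$ is continuous, $P\varphi=0$ near $p$, $(p,\eta)\in\operatorname{WF}(\varphi)$, and $\varphi=0$ near $q$. Then no $h\in L^\infty_{\rm loc}(\Omega)$ with $Ph=0$ satisfies

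$$|h(x)-\varphi(x)|\le C(\nu\cdot(x-a))^2\quad\text{a.e. near }a,\ \text{ for both }a=p\text{ and }a=q.$$

**Proof.** Suppose that $h$ exists. Near $a\in\{p,q\}$, the function $u:=h-\varphi$ solves $Pu=0$. Put $\theta_\epsilon(x):=\theta(\nu\cdot(x-a)/\epsilon)$, where $\theta$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Then

$$P(\theta_\epsilon u)=2\operatorname{div}(uB\nabla\theta_\epsilon)-u\,B(\partial)\theta_\epsilon .$$

By the quadratic bound, $u\nabla\theta_\epsilon$ and $u\nabla^2\theta_\epsilon$ tend to zero in $L^1$ near $a$. Hence the two functions $u\,1_{\{\pm\nu\cdot(x-a)>0\}}$ solve the equation near $a$.

Each of them vanishes on one side of a hyperplane transversal to $B\eta$. Propagation therefore gives $(a,\eta)\notin\operatorname{WF}(u)$. It follows that $(p,\eta)\in\operatorname{WF}(h)$ and $(q,\eta)\notin\operatorname{WF}(h)$. This contradicts propagation along $[p,q]$. $\square$

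**Lemma 13.** Let $Q$ be positive definite and let $(E,Q)$ have the insertion property. Let $K$ be a subspace such that $K^\perp$ is spanned by characteristic vectors, and let $B\in W\cap\mathbb S(K)$ be indefinite. Suppose that a nonempty relatively open subset $Y$ of

$$\{\eta\in K:\ B[\eta]=0,\ B\eta\ne0\}$$

consists of orthogonal projections onto $K$ of characteristic vectors. Then $B$ has rank two.

**Proof.** Suppose that the rank is at least three. Then $B[\cdot]$ is irreducible over $\mathbb C$, and every nonempty open part of $Y$ is Zariski dense in its zero set. So a quadratic form on $K$ that vanishes on such a part is a multiple of $B$.

Fix $\eta_0\in Y$ and put $q:=B\eta_0$. The set $\{\eta\in Y:\eta\cdot q\ne0\}$ is nonempty and open in $Y$. Choose finitely many points $\eta_j$, $j\ge1$, in it such that the $\eta_j\odot\eta_j$ span $\mathbb S(K)\cap B^\perp$. Lift them to characteristic vectors $\chi_j$.

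A product of two nonzero linear forms is not a multiple of $B$, so it cannot vanish at all the $\eta_j$. Applying this to $(\eta\cdot x)^2$ and to $(\eta\cdot x)(\eta\cdot(x-q))$ shows that the $\eta_j$ span $K$, and that

$$\{x\in K:\ \eta_j\cdot x\in\{0,\eta_j\cdot q\}\text{ for all }j\}=\{0,q\}. \tag{8}$$

*Step 1: a function with two contacts.* Since $B$ is indefinite, we can choose $\nu\in K$ with $\nu\cdot q\ne0$, $B[\nu]\ne0$ and $\alpha:=\langle Q,B\rangle/B[\nu]\ge0$. The form $\alpha\,\nu\odot\nu-Q|_K$ is orthogonal to $B$. Hence there are numbers $c_j$ with

$$Q[x]+\sum_jc_j(\chi_j\cdot x)^2=\alpha(\nu\cdot x)^2\qquad(x\in K).$$

Choose $\theta_j\in C_c^\infty(\mathbb R)$ equal to $c_js^2$ near $s=0$, and to $c_js^2$ plus an affine function near $s=\eta_j\cdot q$. Put $w_1:=Q[\cdot]+\sum_j\theta_j(\chi_j\cdot x)$. Since the $\eta_j$ span $K$, the affine functions can be chosen so that

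$$w_1(x)=\alpha(\nu\cdot(x-a))^2\quad\text{for }x\in K\text{ near }a,\qquad a\in\{0,q\}. \tag{9}$$

Let $\rho_j\ge0$ be smooth, equal to $s^2$ for large $|s|$, and zero exactly on the closed $\tau$-neighbourhood of $\{0,\eta_j\cdot q\}$. The function $\rho:=\sum_j\rho_j(\chi_j\cdot x)$ is coercive on $K$. By (8), for small $\tau$ its zeros in $K$ lie in the open set where (9) holds. Since $w_1$ is bounded below, $w_0:=w_1+M\rho$ is nonnegative on $K$ for large $M$. It still satisfies (9).

*Step 2: insertion on $K$.* The function $w_0$ has bounded Hessian on $\mathbb R^n$ and vanishes to first order at $0$. Thus $w_0(x)\ge-C|x|\operatorname{dist}(x,K)$. Let $\zeta_m$ be characteristic vectors spanning $K^\perp$. For each $\delta>0$ and sufficiently large $t$, the function

$$w:=(1+\delta)^{-1}\Big(w_0+\delta Q[\cdot]+t\sum_m(\zeta_m\cdot x)^2\Big)$$

is a $Q$-barrier.

Take $\varphi\in C_c^2$ with $|\varphi|_2\le1$, equal to a positive multiple of $|\eta_0\cdot x|^3$ near $0$, and equal to zero near $q$. Mollify the solution given by (4) at a small enough scale, and restrict it to $K$. As $B\in\mathbb S(K)$, the restriction $h_\delta$ solves $B(\partial)h_\delta=0$ on $K$, and we can ensure that

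$$|h_\delta-\varphi|\le\kappa(w_0+\delta Q[\cdot])+\delta\quad\text{on }K\cap\{|x|\le1/\delta\}.$$

A weak limit on $K$, as $\delta\downarrow0$, solves $B(\partial)h=0$ and satisfies $|h-\varphi|\le\kappa w_0$. On the other hand, $B(\partial)\varphi=0$ near $0$ and $(0,\eta_0)\in\operatorname{WF}(\varphi|_K)$. In view of (9), this contradicts Lemma 12. $\square$

### 3.4 Classification

**Theorem 14.** Suppose that $(E,Q)$ has the insertion property for some positive definite $Q$. Then one of the following holds.

(A) $W=\mathbb S(V)$ for a subspace $V$.

(B) $W=\operatorname{span}\{e_i\odot e_j:i\ne j\}$ for a basis $(e_i)$ of a subspace $V$ of dimension at least two.

**Proof.** We use the notation of Section 3.2. If $c=0$ or $r=0$, then (A) holds, so assume $c,r\ge1$.

If Lemma 11(b) holds for every $\xi\ne0$, then $\eta_j^*(\xi)=\frac12\ell_{jj}^j(\xi)$ is linear in $\xi$. The products of the linear forms $\eta_j-\eta_j^*(\xi)$ span $W$, which gives (A).

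Assume therefore that Lemma 11(a) holds at some $\xi_0$, and put $Z:=\mathbb R\xi_0\oplus N$.

*Step 1: the characteristic branches.* A real linear combination of the $M_j(\xi_0)$ has simple real spectrum. For $\xi$ near $\xi_0$, the eigenvectors of the same combination depend analytically on $\xi$. By commutativity they are common eigenvectors. This gives analytic characteristic branches

$$\chi_j(\xi)=(\xi,\eta^j(\xi)),\qquad j=0,\dots,c.$$

Write $\chi_j:=\chi_j(\xi_0)$, and let $T_j$ be the tangent space of the $j$th branch at $\chi_j$. It is a complement of $N$, and it contains $\chi_j$ by homogeneity. Hence $T_j+Z=\mathbb R^n$ and $T_j\cap Z=\mathbb R\chi_j$. Differentiating $B[\chi_j(\xi)]=0$ gives $B\chi_j\perp T_j$ for every $B\in W$.

*Step 2: the branches are linear.* By a dimension count, the restrictions of $W$ to $Z$ are all the forms that vanish at $\chi_0,\dots,\chi_c$. Fix $i\ne j$, and choose $B\in W$ with

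$$B\Big[\sum_mt_m\chi_m\Big]=t_it_j .$$

For $m\notin\{i,j\}$, the vector $B\chi_m$ is orthogonal to $Z$ and to $T_m$, so it is zero. Thus $B\in\mathbb S(K)$, where $K:=\{\chi_m:m\ne i,j\}^\perp$ has dimension $r+1$.

Projection onto $K$ is injective on $T_i$, and $B\chi_i\ne0$. So the projected branch $\chi_i(\xi)$ covers an open subset of the $r$-dimensional smooth part of the quadric $B[\cdot]=0$ in $K$. By Lemma 13, $B$ has rank two.

Being indefinite, $B$ equals $u\odot v$ with real $u,v$. We can arrange that $v\cdot\chi_m=\delta_{jm}$ for all $m$, and $u\cdot\chi_i\ne0$. Then $v\cdot\chi_i(\xi)=0$ near $\xi_0$.

For fixed $i$, varying $j$ gives $c$ independent vectors $v$. Their orthogonal complement $\Lambda_i$ has dimension $r$ and meets $Z$ in $\mathbb R\chi_i$. Hence $\Lambda_i\cap N=\{0\}$, and $\Lambda_i$ is the graph of a linear map $S\to N$. This map extends $\eta^i$, and we keep the same notation for it.

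*Step 3: the branches share a hyperplane.* By polynomial continuation, the vectors $(1,\eta^j(\xi))$ are common eigenvectors for every complex $\xi$, and

$$\det\Big(sI-\sum_mt_mM_m(\xi)\Big)=\prod_{j=0}^c\big(s-t\cdot\eta^j(\xi)\big). \tag{10}$$

The determinant of these $c+1$ eigenvectors is a nonzero homogeneous polynomial in $\xi$ of degree $c\ge1$. Common eigenvectors with distinct eigenvalue tuples are independent. So the zero set of this polynomial in $\mathbb C^r$, which is a hypersurface, is covered by the kernels of the nonzero maps $\eta^i-\eta^j$. One of these real linear maps must have rank one. Let $S'\subset S$ be its kernel, and note that $\xi_0\notin S'$.

For $\xi\in S'\setminus\{0\}$, the polynomial (10) has a multiple root for every $t$. This excludes Lemma 11(a). Thus (b) holds, and all the $\eta^j(\xi)$ coincide. With $\Lambda:=\{\chi_0(\xi):\xi\in S'\}$, we obtain

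$$\Lambda_j=\Lambda\oplus\mathbb R\chi_j,\qquad\mathbb R^n=\Lambda\oplus Z.$$

Every $B\in W$ vanishes on every $\Lambda_j$. Hence $B\Lambda=0$ and $B[\chi_j]=0$. Let $(e_j)$ be the basis of $V:=\Lambda^\perp$ dual to $(\chi_j)$. Then $W\subset\operatorname{span}\{e_i\odot e_j:i\ne j\}$, and the dimensions agree. This is (B). $\square$

It remains to determine the signs.

**Lemma 15.** Let $(E,A)$ have the quadratic insertion property.

(i) In case (A), the restriction of $A$ to $V$ is not both positive semidefinite and singular.

(ii) In case (B), after replacing some $e_i$ by $-e_i$, we have $e_i\cdot Ae_j<0$ for all $i\ne j$.

**Proof.** (i) Otherwise, with $\Pi$ the orthogonal projection onto $V$, the matrix $A':=\Pi A\Pi\in A+E$ is positive semidefinite and annihilates some nonzero $v\in V$. The form $v\odot v\in W$ then contradicts Lemma 8.

(ii) Put $\hat A:=(e_i\cdot Ae_j)$. For a diagonal matrix $D$, let $v$ be a unit eigenvector of $\hat A+D$ for its least eigenvalue $\mu$. Define $A'\in\mathbb S(V)$ by $(e_i\cdot A'e_j)=\hat A+D-\mu I$. Then $A'\in A+E$ is positive semidefinite and annihilates $\sum_jv_je_j$. On $(\ker A')^\perp$, the form

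$$B_i:=-\sum_{j\ne i}v_j\,e_i\odot e_j\in W$$

therefore agrees with $v_i\,e_i\odot e_i$. If $v_i=0$, Lemma 8 gives $B_i=0$, and so $v=0$, which is impossible.

Thus no such eigenvector has a zero coordinate. In particular $\mu$ is simple, and the signs of the products $v_iv_j$ do not depend on $D$. After sign changes we may take $v>0$ for every $D$.

Fix $i\ne j$. Keep $D_{ii}=D_{jj}=0$, and let the other diagonal entries of $D$, if any, tend to $+\infty$. Along a subsequence, $v$ tends to a nonnegative unit vector supported in $\{i,j\}$. By symmetry, assume that its $j$th coordinate is positive. Applying (5) to $B_i$ and passing to the limit gives $\|e_i\odot e_j\|\le-2\kappa\,e_i\cdot Ae_j$. $\square$

**Corollary 16.** Let $F\subset\mathbb S^n$ be a closed convex cone with $F\cap(-F)=E$. Suppose that $(E,A)$ has the quadratic insertion property for every $A\in\operatorname{int}F$, and the insertion property for some positive definite $Q\in\operatorname{int}F$. Then one of the following holds.

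(i) Case (A) holds, and every $A\in F$ is nonnegative on $V$.

(ii) Case (B) holds, and for a suitable choice of signs, $e_i\cdot Ae_j\le0$ for all $A\in F$ and $i\ne j$.

**Proof.** Apply Theorem 14. In case (A), if $A\in F$ took a negative value on $V$, then some $A+tQ\in\operatorname{int}F$ would contradict Lemma 15(i). In case (B), choose the signs for $Q$. By Lemma 15(ii), the entries $e_i\cdot Ae_j$, $i\ne j$, never vanish on the connected set $\operatorname{int}F$. So they are negative there, and nonpositive on $F$. $\square$

## 4 Characterizations of Zero Duality Gap

### 4.1 Spaces of Abstract Linear Functions

We can now prove the main theorem.

**Theorem 17.** Let $\mathcal L\subset C(\mathbb R^n)$ be an invariant space, and let $Q$ be positive definite. The following statements are equivalent.

(i) Duality for $\mathcal L$ is stable at $Q$.

(ii) In suitable linear coordinates $(y,z)$, either $\mathcal L=\mathcal L_{\rm aff}$, or $\mathcal L=\mathcal L_{\rm sep}$ and $\partial_{y_i}\partial_{y_j}Q[\cdot]<0$ for all $i\ne j$.

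**Proof.** (ii) $\Rightarrow$ (i). For small $\varepsilon$, the functions $f-l/2$ and $g-l/2$ from Definition 3 are convex in $y$ in the first case, and submodular in $y$ in the second. Their difference is bounded and their sum is supercoercive, so both are supercoercive. Apply Proposition 5.

(i) $\Rightarrow$ (ii). Put $E:=\{A\in\mathbb S^n:A[\cdot]\in\mathcal L\}$. Since $\mathcal L$ is closed and translation invariant, it is preserved by convolution with test functions. For smooth $l\in\mathcal L$, we have

$$t^{-2}\big(l(a+tx)-l(a)-t\nabla l(a)\cdot x\big)\longrightarrow\tfrac12\nabla^2l(a)[x]\qquad(t\downarrow0), \tag{11}$$

so $\nabla^2l(a)\in E$. Consequently, all members of $\mathcal L$ are solutions.

Let $\mathcal M$ consist of those $h\in L^\infty_{\rm loc}$ whose convolutions with test functions all belong to $\mathcal L$. This is a translation invariant space of solutions, closed under weak limits. Its continuous members are exactly the members of $\mathcal L$.

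Let $w$ be a $Q$-barrier with $w-Q[\cdot]\in\mathcal L$. Take $\varphi\in C_c^2$ with $|\varphi|_2\le1$, and put $\kappa:=1/\varepsilon$. For $\delta>0$, consider the supercoercive pair

$$\kappa w+\delta Q[\cdot]\pm\varphi. \tag{12}$$

After division by $\kappa+\delta$, it has the form $f-l/2,\ g-l/2$ of Definition 3. So it has zero duality gap. By (3) and a weak limit as $\delta\downarrow0$, some $h\in\mathcal M$ satisfies (4). Remark 7 extends this, with a larger $\kappa$, to all $\varphi$ with $|\varphi|_2\le1$.

In particular, $(E,Q)$ has the quadratic insertion property, with solutions in $\mathcal M$. By Remark 10, $\mathcal L$ contains $\cos(\chi\cdot x)$ and $\sin(\chi\cdot x)$ for every characteristic $\chi$. Multiples of characteristic vectors are characteristic, so trigonometric approximation shows that $\mathcal L$ contains every continuous function of $\chi\cdot x$. Hence every $Q$-barrier satisfies $w-Q[\cdot]\in\mathcal L$, and $(E,Q)$ has the insertion property.

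Apply Theorem 14. Choose coordinates with $V=\{z=0\}$, taking the $e_i$ as the $y$-coordinate vectors in case (B). The continuous solutions form $\mathcal L_{\rm aff}$ in case (A) and $\mathcal L_{\rm sep}$ in case (B). It remains to see that all of them belong to $\mathcal L$.

In case (B), the real and imaginary parts of the characteristic exponentials $e^{i(ty_j+\zeta\cdot z)}$ span a dense subspace of $\mathcal L_{\rm sep}$. Thus $\mathcal L=\mathcal L_{\rm sep}$, and Lemma 15(ii) gives the signs.

In case (A), the bijection $W\to\mathbb S(N)$ shows that $S\cap V=\{0\}$ and $\dim V=c$. So the functions $x''_j$ restrict to coordinates on $V$. By Remark 10, $\mathcal L$ contains the real and imaginary parts of $e^{i\zeta\cdot z}$ and $x''_je^{i\zeta\cdot z}$. These span a dense subspace of $\mathcal L_{\rm aff}$. $\square$

Recall that $\partial_\epsilon f(x):=\{l\in\mathcal L:f(x)+f^*(l)\le l(x)+\epsilon\}$. By [4, Theorem 16], formula (1) holds on all of $\mathcal L$ if and only if there is $C>0$ such that

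$$\partial_\epsilon(f+g)(x)\subset\partial_{C\epsilon}f(x)+\partial_{C\epsilon}g(x)\qquad\text{for all }x\text{ and all }\epsilon>0. \tag{13}$$

Theorem 17 therefore has the following consequence.

**Corollary 18.** Let $\mathcal L$ be an invariant space that is neither $\mathcal L_{\rm aff}$ nor $\mathcal L_{\rm sep}$ in any linear coordinates. Then every positive definite quadratic form has arbitrarily $C^2$-small, compactly supported perturbations $f,g$ for which (1) fails, and for which (13) fails for every $C$. This applies, in particular, to every finite dimensional invariant space other than the affine functions.

### 4.2 Cones of Objective Functions

A convex cone $\mathcal C$ of objectives has a natural space of multipliers, namely $\mathcal C\cap(-\mathcal C)$. It is the largest vector space for which the dual subproblems $f_i-l_i$ always remain in $\mathcal C$.

**Theorem 19.** Let $\mathcal C\subset C(\mathbb R^n)$ be a closed invariant convex cone. Assume that it contains a coercive function and a ball $\{f_0+\varphi:|\varphi|_2\le1\}$, and put $\mathcal L:=\mathcal C\cap(-\mathcal C)$. The following statements are equivalent.

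(i) Every pair of supercoercive members of $\mathcal C$ has zero duality gap.

(ii) Every finite family of supercoercive members of $\mathcal C$ has zero duality gap.

(iii) In suitable linear coordinates $(y,z)$, either $\mathcal L=\mathcal L_{\rm aff}$ and every member of $\mathcal C$ is convex in $y$, or $\mathcal L=\mathcal L_{\rm sep}$ and every member of $\mathcal C$ is submodular in $y$.

**Proof.** Proposition 5 gives (iii) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (i) is immediate.

(i) $\Rightarrow$ (iii). For affine $l$, we have $t(f_0+l/t)\to l$ as $t\downarrow0$. So $\mathcal L$ is an invariant space. Put $F:=\{A:A[\cdot]\in\mathcal C\}$ and $E:=F\cap(-F)$. Mollification with nonnegative kernels preserves $\mathcal C$. By (11), the Hessians of smooth members of $\mathcal C$ lie in $F$.

The set of centres of unit $|\cdot|_2$-balls contained in $\mathcal C$ is closed and convex. It is preserved by translations, by adding affine functions, and by $f\mapsto t^{-2}f(t\,\cdot)$. Mollifying $f_0$ and using (11), we find a quadratic centre $A_1[\cdot]$. Thus $\operatorname{int}F\ne\emptyset$. For $A\in\operatorname{int}F$, choose $\kappa>0$ with $\kappa A-A_1\in F$. Then

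$$\kappa A[\cdot]+l+\varphi\in\mathcal C\qquad(l\in\mathcal L,\ |\varphi|_2\le1). \tag{14}$$

Next, $\operatorname{int}F$ contains a positive definite matrix $Q$. Otherwise, separation gives a nonzero positive semidefinite $B$ with $\langle B,A\rangle\le0$ on $F$. A smooth coercive $f\in\mathcal C$ then satisfies $B(\partial)f\le0$. Its restriction to the range of $B$ attains a minimum, so it is constant by the strong minimum principle. This contradicts coercivity.

By (14) and (i), duality is stable at $Q$. The proof of Theorem 17 shows that $(E,Q)$ has the insertion property and that $\mathcal L$ is the space of all continuous solutions.

For $A\in\operatorname{int}F$ and an $A$-barrier $w=A'[\cdot]$, the pair (12), with $\kappa$ from (14), belongs to $\mathcal C$. As before, (3), a weak limit and Remark 7 give the quadratic insertion property for $(E,A)$. Now apply Corollary 16 to the Hessians of the mollified members of $\mathcal C$. $\square$

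**Remark 20.** The cone $\mathcal C$ need not be defined by local conditions. Every closed invariant convex cone containing all real valued convex functions satisfies the assumptions. If such a cone contains no nonzero concave quadratic form, then (i) holds only when it is the cone of convex functions. This excludes, whenever they differ from that cone, the cones of continuous separately convex, subharmonic, plurisubharmonic, rank-one convex and Morrey quasiconvex functions.

### 4.3 Variable Coefficients

We now drop invariance. Near $0\in\mathbb R^n$, let $P=(P_1,\dots,P_d)$, where

$$P_jf:=\langle B_j(x),\nabla^2f\rangle+b_j(x)\cdot\nabla f$$

has smooth real coefficients. Let $\Gamma\subset\mathbb R^d$ be a closed convex cone containing no line. Put $\sigma(A):=(\langle B_j(0),A\rangle)_{j}$.

**Theorem 21.** Assume that $\sigma(Q)\in\operatorname{int}\Gamma$ for some positive definite $Q$. Suppose that $0$ has arbitrarily small compact neighbourhoods $X$ with the following property: every pair of $C^2$ functions satisfying $Pf\in\Gamma$ on $X$ has zero duality gap on $X$, the multipliers being the continuous functions with $Pl=0$ in distributions on $\operatorname{int}X$. Then $F:=\sigma^{-1}(\Gamma)$ and $W:=\operatorname{span}\{B_j(0)\}$ satisfy one of the two alternatives of Corollary 16.

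**Proof.** We have $E:=F\cap(-F)=\ker\sigma=W^\perp$ and $\operatorname{int}F=\sigma^{-1}(\operatorname{int}\Gamma)$. Given $A\in\operatorname{int}F$, choose $\kappa$ such that $\sigma(2\kappa A+\Phi)\in\operatorname{int}\Gamma$ whenever $\|\Phi\|\le1$.

Let $w$ be an $A$-barrier, and let $\varphi$ be as in Remark 7, with $|\varphi|_2\le1$. The Hessian of $w$ is bounded and lies in $2A+E$. The functions $f_\pm:=\kappa w\pm\varphi$ vanish to first order at $0$. Writing $f^t:=t^2f(\cdot/t)$, we therefore have, uniformly in $t>0$,

$$Pf^t_\pm(x)=\sigma\big(2\kappa A\pm\nabla^2\varphi(x/t)\big)+O(|x|).$$

So $Pf^t_\pm\in\Gamma$ on one of the neighbourhoods $X$, chosen independently of $t$. By (3), there are multipliers $l_t$ with $|l_t-\varphi^t|\le\kappa w^t+t^3$ on $X$.

The functions $h_t:=t^{-2}l_t(t\,\cdot)$ satisfy $|h_t-\varphi|\le\kappa w+t$ on $X/t$. They solve the systems with coefficients $B_j(tx)$ and $t\,b_j(tx)$, which converge locally in $C^\infty$ to $B_j(0)$ and $0$. A weak limit as $t\downarrow0$ is thus a solution satisfying (4). Hence $(E,A)$ has the insertion property, and Corollary 16 applies. $\square$

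## 5 Example

Theorem 21 constrains only the principal part. This section shows that lower order terms can either preserve duality or destroy it, and gives an exact criterion for one family.

Let $\gamma$ be smooth and positive on an open set $\Omega\subset\mathbb R^2$, and put

$$P_\gamma f:=\partial_1(\gamma^2\partial_2f)+\partial_2(\gamma^2\partial_1f).$$

A *rectangle* is a product $X\subset\Omega$ of two nondegenerate compact intervals. Let $\mathcal C_X$ consist of the continuous functions on $X$ with $P_\gamma f\le0$ in distributions on $\operatorname{int}X$. Put $\mathcal L_X:=\mathcal C_X\cap(-\mathcal C_X)$. For $\gamma=1$, these are the submodular and the separable functions.

**Theorem 22.** The following statements are equivalent.

(i) On every rectangle $X$, every finite family in $\mathcal C_X$ has zero duality gap with respect to $\mathcal L_X$.

(ii) $\partial_1\partial_2\gamma\le0$ on $\Omega$.

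**Proof.** Put $\lambda:=-\partial_1\partial_2\gamma/\gamma$ and $P:=\partial_1\partial_2+\lambda$. Then $P_\gamma f=2\gamma P(\gamma f)$. For a base point $a\in X$, define

$$(Th)(x):=\int_{a_1}^{x_1}\!\int_{a_2}^{x_2}\lambda h .$$

This is a Volterra operator, so $I+T$ is invertible on $C(X)$. Moreover, $Ph=0$ exactly when $(I+T)h$ is separable.

(ii) $\Rightarrow$ (i). Since $\mathcal C_X$ is a convex cone containing $\mathcal L_X$, induction reduces the claim to a pair $f,g$. Given $\delta>0$, add a constant so that $\min_X(f+g)=\delta$. Put $u:=\gamma f$ and $v:=\gamma g$.

We construct continuous functions $h_j$ with $-v\le h_j\le u$, starting from $h_0:=u$. Since $\lambda\ge0$,

$$\partial_1\partial_2(u+Th_j)\le Pu\le0,\qquad\partial_1\partial_2(v-Th_j)\le Pv\le0.$$

So $u+Th_j$ and $v-Th_j$ are submodular, and their sum is positive. Lemma 4 gives a continuous separable $s_j$ with $-v+Th_j\le s_j\le u+Th_j$. Set $h_{j+1}:=s_j-Th_j$.

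The mean $\bar h_m:=\frac1m\sum_{j=1}^mh_j$ lies between $-v$ and $u$, and

$$(I+T)\bar h_m=\frac1m\sum_{j=0}^{m-1}s_j+\frac1mT(h_m-h_0).$$

Hence $\bar h_m$ is within $O(1/m)$, uniformly, of a continuous solution of $Ph=0$. Dividing by $\gamma$, we obtain $l\in\mathcal L_X$ with $-g-O(1/m)\le l\le f+O(1/m)$. The dual value is therefore nonnegative, so the gap is at most $\delta$. Adding a constant does not change the gap, so it is zero.

(i) $\Rightarrow$ (ii). Suppose that $\lambda<0$ on an open set. After a translation, this set contains a compact horizontal segment $J\times\{0\}$. Fix distinct interior points $p,q$ of $J$, and put

$$w(x):=\alpha(x_1)+\beta(x_1)x_2+x_2^2 .$$

Choose smooth $\alpha,\beta$ with $\alpha=(x_1-b)^2$ and $\beta=-2(x_1-b)$ near each $b\in\{p,q\}$. After fixing $\beta$, we can take $\alpha$ positive off $\{p,q\}$ and so large that $\beta'+\lambda(\cdot,0)\alpha<0$ on $J$. On a thin rectangle $X=J\times[-\tau,\tau]$, we then have $w\ge0$ and $Pw<0$. Near $(b,0)$, we have $w=(x_1-b-x_2)^2$.

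Take the base point $a=(p,0)$, and put $\varphi_0:=(I+T)^{-1}|x_2|^3$. The equation $\varphi_0=|x_2|^3-T\varphi_0$ shows that $\varphi_0\in C^2$, that $P\varphi_0=0$, and that all derivatives $\partial_1^j\varphi_0$ are continuous. It also shows that $\varphi_0$ is not smooth near $a$. Hence $(a,(0,1))\in\operatorname{WF}(\varphi_0)$.

Cut $\varphi_0$ off to obtain $\varphi\in C^2(X)$, equal to $\varphi_0$ near $a$ and zero near $(q,0)$. For large $\kappa$, both functions $(\kappa w\pm\varphi)/\gamma$ belong to $\mathcal C_X$. By (i), (3) and a weak limit, there is a bounded $h$ with $Ph=0$ and $|h-\varphi|\le\kappa w$. This contradicts Lemma 12, with $\eta=(0,1)$ and $\nu=(1,-1)$. $\square$

**Remark 23.** If $\partial_1\partial_2\gamma<0$, this duality is not ordinary submodular duality in other smooth coordinates. If it were, some nonconstant smooth $l$ and its square would both be multipliers. That forces $\partial_1l\,\partial_2l=0$, so on some open set $l$ depends nontrivially on just one variable. The equation $P_\gamma l=0$ then makes $\gamma$ independent of the other variable there, which is a contradiction.

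For instance, $\gamma=e^{x_1-x_2}$ gives zero duality gap on rectangles for all continuous solutions of the telegraph inequality $\partial_1\partial_2f\le\partial_1f-\partial_2f$. A full description of the admissible lower order terms, in arbitrary dimension, is not obtained here.

## References

[1] J.-P. Aubin and I. Ekeland. *Applied Nonlinear Analysis*. Wiley, New York, 1984.

[2] F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.*, 175:419–459, 2019.

[3] J. M. Borwein, R. S. Burachik, and L. Yao. Conditions for zero duality gap in convex programming. *J. Nonlinear Convex Anal.*, 15:167–190, 2014.

[4] H. T. Bui, R. S. Burachik, A. Y. Kruger, and D. T. Yost. Zero duality gap in view of abstract convexity. Preprint, October 2019.

[5] V. I. Danilov and G. A. Koshevoy. Discrete convexity and unimodularity I. *Adv. Math.*, 189:301–324, 2004.

[6] R. Díaz Millán, N. Sukhorukova, and J. Ugon. Variational properties of the abstract subdifferential operator. arXiv:2206.02565.

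[7] D. Eisenbud, M. Green, K. Hulek, and S. Popescu. Small schemes and varieties of minimal degree. *Amer. J. Math.*, 128:1363–1389, 2006.

[8] A. Frank. An algorithm for submodular functions on graphs. *Ann. Discrete Math.*, 16:97–120, 1982.

[9] F. R. Harvey and H. B. Lawson, Jr. Pluriharmonics in general potential theories. arXiv:1712.03447.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators IV*. Springer, Berlin, 1985.

[11] V. Jeyakumar, A. M. Rubinov, and Z. Y. Wu. Generalized Fenchel's conjugation formulas and duality for abstract convex functions. *J. Optim. Theory Appl.*, 132:441–458, 2007.

[12] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Comput.*, 44:1–36, 2015.

[13] G. G. Lorentz. An inequality for rearrangements. *Amer. Math. Monthly*, 60:176–179, 1953.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, Berlin, 1983.

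[15] B. Mourrain. A new criterion for normal form algorithms. In *Lecture Notes in Computer Science* 1719, pages 430–443. Springer, Berlin, 1999.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] A. M. Rubinov. *Abstract Convexity and Global Optimization*. Kluwer, Dordrecht, 2000.

[18] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41:463–501, 1962.
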